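# Unidentifiability of System Dynamics Under a Public Design Rule: Limits and Controller Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller meant to hide the dynamics of a plant is computed from those dynamics. An adversary who knows the design rule can therefore learn from the controller itself. This paper determines how much can stay hidden. We consider noise-free discrete-time linear plants with $p$ states and $l$ inputs, whose states, inputs and outputs are observed from a basis of initial states. A rule assigns a stabilizing linear controller to every stabilizable plant with $q$ eigenvalues outside the unit circle and none on it.

Static feedback hides $pl$ parameters from an adversary who ignores the rule. We prove that a public rule, if it is continuously differentiable and independent of state coordinates, hides at most $pl-q(l-1)$ parameters on a nonempty open set of plants. For analytic rules, the bound holds at almost every plant. We then construct a smooth static rule that hides this many parameters at every plant. Finally, we show that every continuously differentiable rule whose quadratic cost is within a constant factor of optimal, for all plants and initial states, makes a nonempty open set of plants locally identifiable.

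**Index Terms.** Identifiability, security, controller design, linear quadratic regulator, families of systems.

## I. Introduction

Many attacks on control systems need a model of the plant, which an eavesdropper can obtain by system identification. Mao and He [1] proposed to prevent this through the choice of controller. They call the dynamics unidentifiable when the data are consistent with a nearby system that has a different input-output map. They test this property with the null space of the Fisher information matrix (FIM), and enforce it with a low-rank linear quadratic regulator (LQR).

Their adversary asks which plants could have produced the observed response to the observed input. By Kerckhoffs' principle [2], the adversary should also be assumed to know the defender's algorithm. It can then discard every plant for which that algorithm would have chosen a different input.

### A. Motivation

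*How much of the dynamics can a controller hide when the rule that designs it is public?*

For the exact LQR, it is classical that the gain and the closed-loop matrix generically determine the plant [3]. This leaves open whether some other rule does better, perhaps at a bounded loss of performance. Near a generic plant, the leak can be removed at arbitrarily small cost (Remark 3). Any general limit must therefore come from the requirement that one rule serve a whole class of plants.

### B. Contribution

We work with linear controllers on the class $\mathcal P_q$ of stabilizable plants that have $q$ unstable eigenvalues and none on the unit circle. Identifiability is local, as in [1].

- Among smooth, coordinate-free rules on $\mathcal P_q$, the largest number of parameters that can be hidden at every plant is exactly $pl-q(l-1)$. Thus each unstable eigenvalue leaks $l-1$ parameters. The upper bound covers dynamic and time-varying controllers, and static feedback attains it (Theorems 2 and 4).
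- No smooth rule on $\mathcal P_q$ keeps every plant unidentifiable while staying within a constant factor of the optimal cost, however large the factor (Theorem 3).
- For minimal plants with invertible state matrix, the optimal rank-$r$ controller reveals that matrix through an explicit formula. It hides at most $(p-r)(l-r)$ parameters (Theorem 1).

### C. Organization

Section II reviews earlier work, and Section III states the model. Section IV gives the limits and Section V the matching design. Section VI works through examples, and Section VII concludes. The proofs are in the Appendix.

## II. Related Work

*1) System identifiability.* Loss of identifiability under static feedback is classical [4]. The work closest to ours concerns adaptive LQR. Polderman [3] studied the plants that share a closed-loop matrix and an optimal gain, and the dimension of this set is computed in [5]. Changes of the optimal gain along directions invisible in closed loop drive the regret lower bounds of [6], [7]. Liu [8] recently showed that, in affine families, the absence of such changes separates logarithmic from square-root local minimax regret. These results concern the dependence of the optimal gain on the plant. Theorems 2 and 3 concern all smooth rules, subject to their stated hypotheses.

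*2) Controller design.* Low-rank controllers are used against identification in [1] and [9]. Feedback protects a network topology in [10], where an observer who knows the design is left for future work. In [11], the plant is known and the cost weights are protected against inverse optimal control.

Regarding a design as a map on a space of plants is standard in the theory of families of systems [12], [13]. There, the nontrivial state bundle obstructs continuous canonical forms, and we use the same bundle to count leaked parameters. Competitive ratios of design maps were studied by Langbort and Delvenne [14] under limited model information. Our construction uses the Sylvester parametrization of feedback due to Bhattacharyya and de Souza [15].

## III. Preliminaries and Problem Formulation

### A. Basic Model

The plant $\theta=(A,B,C)$ is
$$x(t+1)=Ax(t)+Bu(t),\qquad y(t)=Cx(t),$$
with $x\in\mathbb R^p$, $u\in\mathbb R^l$ and $y\in\mathbb R^m$. All entries of $\theta$ are unknown to the adversary. A change of coordinates acts by $S\theta=(SAS^{-1},SB,CS^{-1})$. We write $N(\cdot)$ for the null space and $\rho(\cdot)$ for the spectral radius.

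For $0\le q\le p$, let $\mathcal P_q$ be the open set of plants with $(A,B)$ stabilizable, $q$ eigenvalues of modulus greater than one, and none of modulus one. The minimal (controllable and observable) plants form an open subset of full measure.

**Definition 1 (Design rule).** A rule $\pi$ assigns to each $\theta\in\mathcal P_q$ matrices $U_t(\theta)$ and applies $u(t)=U_tx(0)$. Then $x(t)=X_tx(0)$, where $X_0=I$ and $X_{t+1}=AX_t+BU_t$. We require that
$$\mathcal D(\theta)=(U_t,X_t,CX_t)_{t\ge0}$$
be square summable. The rule is

- *continuous*, or *smooth*, if $\mathcal D:\mathcal P_q\to\ell^2$ is continuous, or $C^1$;
- *coordinate-free* if $U_t(S\theta)=U_t(\theta)S^{-1}$ for all invertible $S$;
- *static* if $U_t=KF^t$ for a gain $K(\theta)$, where $F=A+BK$.

The definition includes dynamic and time-varying linear controllers started from rest. A static rule with a $C^1$ gain is smooth. A coordinate-free rule gives similar realizations the same controller.

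Fix public weights $Q,R\succ0$. The cost $\sum_t(y^\top Qy+u^\top Ru)$ equals $x(0)^\top P_\pi x(0)$ for a matrix $P_\pi$. For a stabilizing gain $K$, this matrix is the solution $P_K$ of
$$P_K=F^\top P_KF+C^\top QC+K^\top RK. \tag{1}$$
The least cost over square-summable trajectories is given by the stabilizing Riccati solution $P^*$, with gain $K^*$. Both exist and are analytic on $\mathcal P_q$ [16]. So the LQR is a smooth, static, coordinate-free rule.

### B. Scenario and Definitions

As in [1], the adversary observes states, inputs and outputs. It sees $p$ runs with linearly independent initial states, and hence knows $\mathcal D(\theta)$. Under a static gain $K$, the plant equations alone leave the candidates
$$(A-\Delta K,\ B+\Delta,\ C),\qquad \Delta\in\mathbb R^{p\times l}. \tag{2}$$
An adversary who also knows $\pi$ is left with
$$\Psi_\pi(\theta)=\{\theta'\in\mathcal P_q:\mathcal D(\theta')=\mathcal D(\theta)\}.$$

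**Definition 2 (Hidden dimension).** For a smooth rule, let $W=d\mathcal D(\theta)$ be the sensitivity matrix, so that $W^\top W$ is the FIM. The hidden dimension is $h_\pi(\theta)=\dim N(W)$.

Unlike the sensitivity matrix of [1], $W$ includes the dependence of the input on $\theta$. The Hessian matrix $H$ of [1] is the derivative of the Markov parameters $(CA^tB)_{t\ge0}$. The criterion for dynamic unidentifiability in [1] is $N(W)\not\subseteq N(H)$.

**Lemma 1.** *Let $\pi$ be smooth.*

1. *Every element of $N(W)$ has the form $(-\Delta U_0,\Delta,0)$. In particular, $h_\pi\le pl$.*
2. *Near $\theta$, the set $\Psi_\pi(\theta)$ lies in a $C^1$ submanifold of dimension $h_\pi(\theta)$.*
3. *If $\pi$ is coordinate-free and $\theta$ is minimal, then $N(W)\cap N(H)=\{0\}$, and no other plant in $\Psi_\pi(\theta)$ has the transfer function of $\theta$.*

By part 3, the hidden dimension counts changes of the dynamics rather than changes of coordinates.

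### C. Problem Formulation

The first problem is to compute
$$h^*=\max_{\pi\text{ smooth, coordinate-free}}\ \ \min_{\theta\in\mathcal P_q}h_\pi(\theta).$$
Call a rule *$\gamma$-competitive* if $P_\pi\preceq\gamma P^*$ on $\mathcal P_q$. The second problem is whether a smooth rule can be $\gamma$-competitive for some finite $\gamma$ and have $h_\pi>0$ everywhere.

**Remark 1.** Rules must be defined on all of $\mathcal P_q$, including nonminimal realizations and rank-deficient $B$, as the LQR is. Our proofs use this requirement. The conclusions hold on open sets, and hence at minimal plants.

## IV. System Unidentifiability Under a Public Rule

### A. On Low-Rank Controllers

We begin with the rank-constrained problem of [1], with the cost averaged over initial states of public covariance $\Sigma_0\succ0$.

**Theorem 1 (Leakage of the optimal low-rank gain).** *Let $\theta$ be minimal with $A$ invertible, and let $1\le r\le\min(p,l)$. Let $K$ locally minimize $\operatorname{tr}(P_K\Sigma_0)$ among stabilizing gains of rank at most $r$. Then $F$ and $P_K$ are invertible, and*
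$$A=F-\hat BK,\qquad\text{where}\quad \hat B=-P_K^{-1}F^{-\top}K^\top R. \tag{3}$$
*Moreover, $B-\hat B$ lies in a subspace, computable from the data, of dimension at most $(p-r)(l-r)$.*

The adversary reads $F$, $K$ and $C$ from the data and solves (1). When $p<l$, [1, Cor. 3] finds that the LQR itself is unidentifiable. Theorem 1 with $r=p$ shows that an informed adversary then recovers the whole plant. This unconstrained case is essentially the observation of [3].

A low-rank constraint can also rule out a continuous design.

**Proposition 1.** *For every continuous rule on $\mathcal P_q$, there is a minimal plant that can be stabilized through one input direction, but on which the rule's inputs span at least $\min(q,l)$ directions.*

Both results are proved in Appendix B.

### B. On All Smooth Rules

**Theorem 2 (Unavoidable leakage).** *Let $\pi$ be a smooth, coordinate-free rule on $\mathcal P_q$. Then*
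$$h_\pi(\theta)\le pl-q(l-1) \tag{4}$$
*on a nonempty open subset of $\mathcal P_q$. If every $U_t$ is real analytic, then (4) holds almost everywhere in $\mathcal P_q$.*

Each unstable mode is actuated along a direction in input space, which has $l-1$ degrees of freedom. As these directions turn, a stabilizing input has to turn with them. Appendix C turns this observation into a rank bound by an argument of Borsuk–Ulam type.

### C. On Rules With a Performance Guarantee

**Theorem 3 (Bounded cost forces identifiability).** *Let $\pi$ be a smooth rule on $\mathcal P_q$ that is $\gamma$-competitive for some $\gamma<\infty$. Then $h_\pi=0$ on a nonempty open subset of $\mathcal P_q$. Each plant $\theta$ in this subset is isolated in $\Psi_\pi(\theta)$.*

The rule need not be static or coordinate-free, and $q=0$ is allowed. The proof, in Appendix D, deforms the rule to the LQR and shows that a Brouwer degree is preserved.

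**Remark 2.** Without smoothness, near-optimality still confines the plant. Let $K$ be stabilizing with $P=P_K\preceq\gamma P^*$, and put $E=RK+B^\top PF$. Optimizing only the first input, as in [17], gives $P^*\preceq P-E^\top(R+B^\top PB)^{-1}E$. Hence
$$E^\top(R+B^\top PB)^{-1}E\preceq(1-1/\gamma)P.$$
When $P$ and $F$ are invertible, $E=(B-\hat B)^\top PF$, so this is a relative error bound for the estimate in (3).

## V. Controller Design for Dynamic Unidentifiability

### A. Analysis of the Design Problem

Suppose first that all $q\ge1$ eigenvalues of the plant are unstable. Given a stable $\Lambda\in\mathbb R^{q\times q}$ and $L\in\mathbb R^{l\times q}$, solve
$$Y\Lambda-AY=BL. \tag{5}$$
If $Y$ is invertible, the gain $K=LY^{-1}$ gives $F=Y\Lambda Y^{-1}$ [15]. Up to coordinates, the pair $(F,K)$ seen by the adversary is $(\Lambda,L)$.

**Remark 3.** A fixed pair $(\Lambda,L)$ leaks nothing, because $Y$ is unchanged along (2). This also holds for plants with stable modes, wherever (5) has a unique and invertible solution. Take for $(\Lambda,L)$ the LQR closed loop and gain of a minimal plant whose open-loop and closed-loop spectra are disjoint. Near that plant, the resulting design hides $pl$ parameters and is nearly optimal. Thus Theorems 2 and 3 have no local counterpart.

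For $l\ge2$, Theorem 2 shows that $(\Lambda,L)$ must vary with the plant. We let it vary in as few directions as possible.

Let $\mathcal M$ be the space of similarity classes of controllable pairs $(A,B)$ with $q$ states and $l$ inputs. Let $\mathcal N$ be the corresponding space of observable pairs $(\Lambda,L)$. Both are smooth manifolds of dimension $ql$, and the quotient maps are principal $GL_q$-bundles [12]. Let $\mathcal M_a\subset\mathcal M$ consist of the classes with all eigenvalues of modulus greater than one.

Nilpotent classes occupy at most $q(l-1)$ dimensions of $\mathcal N$. This makes the following auxiliary fact a suitable starting point.

**Lemma 2.** *There is a continuous, coordinate-free gain on controllable pairs for which $A+BK$ is nilpotent.*

We perturb this gain to make it smooth and to give it a level set of the right dimension through every plant.

**Lemma 3.** *There is a $C^\infty$ map $\psi:\mathcal M_a\to\mathcal N$ with the following properties.*

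1. *If $[\Lambda,L]=\psi([A,B])$, then $\rho(\Lambda)<1/2$ and the solution $Y$ of (5) is invertible.*
2. *Every point of $\mathcal M_a$ lies on a $q$-dimensional submanifold on which $\psi$ is constant.*

### B. Controller Design Algorithm

The map $\psi$ depends only on $(q,l)$ and may be published. We prove that it exists but do not give a closed formula for it.

**Algorithm 1.** If $q=0$, return $K=0$. Otherwise:

1. Choose $\Pi\in\mathbb R^{q\times p}$ whose kernel is the stable invariant subspace of $A$.
2. Define $(A_u,B_u)$ by $A_u\Pi=\Pi A$ and $B_u=\Pi B$.
3. Choose a representative $(\Lambda,L)$ of $\psi([A_u,B_u])$, and solve $Y\Lambda-A_uY=B_uL$.
4. Return $K=LY^{-1}\Pi$.

**Theorem 4 (Optimal hiding).** *Algorithm 1 defines a static, coordinate-free rule on $\mathcal P_q$ with a $C^\infty$ gain. For every $\theta\in\mathcal P_q$, the set $\Psi_\pi(\theta)$ contains a submanifold through $\theta$ of dimension $pl-q(l-1)$.*

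The plants on this submanifold produce exactly the same data, so no constant-rank assumption on the FIM is needed. By Lemma 1, every minimal plant is dynamically unidentifiable under this rule. Appendices E–G contain the proofs. Together with Theorem 2, we obtain the answer to the first problem.

**Corollary 1.** $h^*=pl-q(l-1)$.

For $q=p$, the answer is $p$ whatever the number of inputs. Extra actuators then add nothing to the secrecy that such a rule can guarantee.

## VI. Examples

### A. Recovery From an Optimal Gain

Take $A=2$, $B=(1,2)$, $C=1$, $Q=4$ and $R=25I$. The LQR gain is $K=-\frac8{25}(1,2)^\top$, which has rank one, and $F=2/5$. The plant equations leave a two-dimensional family of candidates. An informed adversary obtains $P_K=20$ from (1), and then $\hat B=(1,2)$ and $A=2$ from (3).

### B. A Rule That Attains the Bound

For $p=q=1$, write $A=a$ and take $K=-aB^\top/\|B\|^2$. Then
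$$\Psi_\pi(\theta)=\{(sa,sB,C):|sa|>1\}.$$
The direction of $B$ leaks and one parameter stays hidden, as in Corollary 1. For $C=0$ and $R=I$, the ratio of the cost to the optimum is $a^2/(a^2-1)$. It is unbounded, as Theorem 3 requires.

### C. The Cost of Removing a Singularity

For $p=q=l\ge2$, the gain $K=-B^{-1}A$ hides all $p^2$ parameters. It is undefined at controllable plants with singular $B$. By Theorem 2, any smooth, coordinate-free rule that also covers these plants hides at most $p$ parameters on some nonempty open set.

## VII. Conclusion

A public design rule is a second source of information about the plant. For smooth, coordinate-free linear rules on $\mathcal P_q$, the guaranteed hidden dimension falls from $pl$ to exactly $pl-q(l-1)$. Under any finite competitive ratio, it falls to zero.

Open questions include i) the exact value for rules that depend on coordinates or are defined only on minimal plants, ii) the size of the exposed set for rules that are not analytic, and iii) estimation rates under noise.

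## Appendix

### A. Proof of Lemma 1

A vector in $N(W)$ satisfies $\delta(CX_0)=\delta C=0$ and $\delta U_0=0$. Hence $0=\delta X_1=\delta A+\delta B\,U_0$, which proves part 1.

For part 2, choose $\operatorname{rank}W$ scalar components of $\mathcal D$ with independent differentials at $\theta$, and take their common level set.

For part 3, a plant of order $p$ with the transfer function of $\theta$ equals $S\theta$ for some $S$. Equal data give $U_t(S^{-1}-I)=0$ and $CX_t(S^{-1}-I)=0$ for all $t$. Each initial state in the range of $S^{-1}-I$ thus produces zero input and zero output. Observability gives $S=I$.

Similarly, at a minimal plant, $N(H)$ is the tangent space of the similarity class [18]. It consists of the vectors $(\Xi A-A\Xi,\Xi B,-C\Xi)$. Along such a vector,
$$\delta U_t=-U_t\Xi,\qquad \delta(CX_t)=-CX_t\Xi. \tag{6}$$
If both vanish for all $t$, observability gives $\Xi=0$. ∎

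### B. Proofs of Theorem 1 and Proposition 1

*Theorem 1.* Write $P=P_K$, which is positive definite by observability. Let $\Sigma=F\Sigma F^\top+\Sigma_0$ and $E=RK+B^\top PF$. The gradient of the cost is $2E\Sigma$ [17].

The variations $K(I+sZ)$ and $(I+sZ')K$ do not increase the rank. Stationarity for all $Z,Z'$ gives
$$K^\top E=0,\qquad E\Sigma K^\top=0. \tag{7}$$
If $Fx=0$, the first equation gives $K^\top RKx=0$. Then $Kx=0$, so $Ax=0$ and $x=0$. Thus $F$ is invertible, and $E=\Delta^\top PF$ with $\Delta=B-\hat B$. Now (7) reads
$$\Delta K=0,\qquad \Delta^\top PF\Sigma K^\top=0.$$
The first equation proves (3).

If $\operatorname{rank}K=r$, then $PF\Sigma K^\top$ also has rank $r$, and the solutions $\Delta$ form a space of dimension $(p-r)(l-r)$. If $\operatorname{rank}K<r$, every rank-one variation is admissible, so $E=0$ and $\Delta=0$. ∎

*Proposition 1.* The claim is immediate if $q=0$ or $l=1$. Otherwise, fix a diagonal $A$ with distinct eigenvalues, of which $\lambda_1,\dots,\lambda_q$ are unstable and the rest are stable. Fix $C$ with nonzero columns, and fix the last $p-q$ rows of $B$, all nonzero. Let the first $q$ rows $b_j$ range over the unit sphere. All these plants are minimal and are controllable through one generic input direction.

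Put $v_j=-\sum_t\lambda_j^{-t-1}U_te_j$. The trajectory from $e_j$ is bounded, so its $j$th coordinate gives $b_jv_j=1$. Hence $(b_j)_j\mapsto(v_j^\top/\|v_j\|)_j$ is homotopic to the identity of $(S^{l-1})^q$, by normalized linear interpolation. It is therefore onto. Choose a plant for which the $v_j$ span $\min(q,l)$ dimensions. ∎

### C. Proof of Theorem 2

Put $d=q(l-1)$. If $d=0$, the claim follows from Lemma 1, so assume $d>0$.

*Step 1: A compact family.* Fix $A=A_u\oplus A_s$, where $A_s$ is stable and $A_u$ has $q$ simple unstable eigenvalues and is in real Jordan form. Write $\mathbb R^q=\bigoplus_j\mathbb K_j$ with $\mathbb K_j\in\{\mathbb R,\mathbb C\}$, so that $A_u$ acts on each $\mathbb K_j$ by a scalar.

Take $C=0$ and $B=\binom{B_u}{0}$, where each block row $b_j\in\mathbb K_j^{1\times l}$ of $B_u$ has norm one. By the Hautus test, these plants lie in $\mathcal P_q$. They form a product of spheres $\tilde T$.

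The group $G=\prod_j\{g_j\in\mathbb K_j:|g_j|=1\}$ commutes with $A_u$ and acts freely on $\tilde T$ by changes of coordinates. The quotient
$$T=\tilde T/G=\prod_j\mathbb K_jP^{l-1}$$
is a closed manifold of dimension $d$.

*Step 2: The inputs vary in $d$ directions.* Let $Z$ consist of the first $q$ columns of the stacked matrix $\mathbf U=(U_0;\dots;U_n)$. A nonzero unstable initial state cannot decay under zero input. By compactness, one horizon $n$ therefore gives $\operatorname{rank}Z=q$ on all of $\tilde T$.

Since the rule is coordinate-free, $Z(gB_u)=Z(B_u)g^{-1}$ for $g\in G$. So $\zeta=\operatorname{range}Z$ is a $C^1$ map from $T$ to a Grassmannian of $q$-planes. The matrix $Z$ identifies the pullback of the tautological bundle with $\tilde T\times_G\mathbb R^q$, which is the sum of the Hopf line bundles of the factors.

Let $t_j$ generate the mod 2 cohomology ring of $\mathbb K_jP^{l-1}$. By the Whitney product formula [19], the top Stiefel–Whitney class pulls back to $\prod_jt_j$. Hence
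$$\zeta^*(w_q^{\,l-1})=\prod_jt_j^{\,l-1}\neq0\quad\text{in }H^d(T;\mathbb Z_2).$$

Suppose that $d\zeta$ had rank less than $d$ everywhere. By the area formula, $\zeta(T)$ would have zero $d$-dimensional Hausdorff measure. A compact metric space with this property has covering dimension at most $d-1$ [20, Ch. VII], so its Čech cohomology vanishes in degree $d$. Since $\zeta^*$ factors through that group, this is a contradiction.

Hence, at some $\theta\in\tilde T$, the derivative of $\operatorname{range}Z$ is injective on a $d$-dimensional space $\mathcal T$ of variations of $B$ tangent to $\tilde T$.

*Step 3: Counting.* Let $\mathcal R$ be the space of variations $(\delta A,\delta B,0)$ in which the last $p-q$ rows of $\delta A$ and $\delta B$ vanish. Its dimension is $q(p+l)$. For $\tau\in\mathcal T$ and $\Xi=\binom{\Xi_u}{0}$ with $\Xi_u\in\mathbb R^{q\times p}$, the vector
$$(\Xi A-A\Xi,\ \Xi B+\tau,\ 0)$$
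lies in $\mathcal R$. Identity (6) holds at every plant, and $C\Xi=0$. So this vector changes $\mathbf U$ by $-Z\Xi_u+d\mathbf U[\tau]$.

If this change vanishes, the columns of $dZ[\tau]$ lie in $\operatorname{range}Z$. Then $\tau=0$ by Step 2, and so $\Xi_u=0$. Thus $W$ has rank at least $qp+d$ on $\mathcal R$, and
$$\dim(N(W)\cap\mathcal R)\le ql-d=q.$$

By Lemma 1, an element $(-\Delta U_0,\Delta,0)$ of $N(W)$ lies in $\mathcal R$ as soon as the last $p-q$ rows of $\Delta$ vanish. Therefore $h_\pi(\theta)\le(p-q)l+q$, which is (4). This bound is witnessed by a nonzero finite minor of $W$, so it persists near $\theta$.

*Step 4: Analytic rules.* Each connected component of $\mathcal P_q$ contains a plant with simple spectrum. Changes of coordinates permute the components and preserve $h_\pi$, so we may assume that its state matrix is as in Step 1. Shrinking $C$ and the stable rows of $B$ to zero, and normalizing the $b_j$, connects this plant to $\tilde T$ within $\mathcal P_q$.

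Since $l\ge2$, the set $\tilde T$ is connected. The component therefore contains the plant of Step 3. The minor used there is analytic, so it is nonzero almost everywhere on the component. ∎

### D. Proof of Theorem 3

After a linear change of inputs and outputs, $Q=I$ and $R=I$. Put $g=p\gamma$, and let $\mathcal P^+\subset\mathcal P_q$ be the open set where $P^*\succ0$.

*Step 1: Reduction to a static gain.* We regress the input on the state, as in the covariance formulation of LQR [21]. On $\mathcal P^+$ we have $P_\pi\succeq P^*\succ0$. Define
$$V=P_\pi^{-1},\qquad \Sigma=\sum_tX_tVX_t^\top,\qquad \kappa=\Big(\sum_tU_tVX_t^\top\Big)\Sigma^{-1}.$$
Then $F=A+B\kappa=\big(\sum_tX_{t+1}VX_t^\top\big)\Sigma^{-1}$. So $\Phi(\theta)=(F,\kappa,C)$ is a smooth function of $\mathcal D(\theta)$, and
$$N(W)\subseteq N(d\Phi). \tag{8}$$

The residuals satisfy $\sum_t(U_t-\kappa X_t)VX_t^\top=0$. Hence $\Sigma\succeq V+F\Sigma F^\top$, so $F$ is stable, and
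$$\operatorname{tr}(P_\kappa V)\le\operatorname{tr}\big((C^\top C+\kappa^\top\kappa)\Sigma\big)\le\operatorname{tr}(P_\pi V)=p.$$
It follows that $P_\kappa\preceq pP_\pi\preceq gP^*$.

The map $\Phi$ is $C^1$ between spaces of equal dimension. By Sard's theorem and (8), it suffices to show that its image contains a nonempty open set.

*Step 2: A slow closed loop.* Take an observable pair $(M,L)$ with $M$ Hurwitz, in coordinates where $M+M^\top+L^\top L=0$. For $s>0$, put
$$F(s)=(I+sM)(I-sM)^{-1},\qquad L(s)=\sqrt{2s}\,L(I-sM)^{-1}.$$
Then $F(s)$ is stable and $F(s)^\top F(s)+L(s)^\top L(s)=I$. As $s\to0$, we have $F(s)\to I$ and $L(s)\to0$.

Let $\eta=1/(2\sqrt g)$. Fix one such pair $(F_u,K_u)$, with $K_u\in\mathbb R^{l\times q}$, $\|F_u-I\|\le1/2$ and $\|K_u\|\le\eta$. Take a second such pair $(-F_s,C_s)$, with $C_s\in\mathbb R^{m\times(p-q)}$ and the same bounds. Its parameter $s$ is fixed in Step 3. Omitting empty blocks, set
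$$F_0=F_u\oplus F_s,\qquad K_0=(K_u,0),\qquad C_0=(0,C_s).$$
For every $B$, the gain $K_0$ stabilizes $\theta_B=(F_0-BK_0,B,C_0)$ and has cost matrix $I$.

Let $\mathcal B$ be the set of $B$ for which every square-summable trajectory of $\theta_B$ costs at least $\|x(0)\|^2/g$. These trajectories are given by
$$x(t+1)=F_0x(t)+Bw(t),\qquad u=K_0x+w,\qquad w\in\ell^2. \tag{9}$$
For fixed $x(0)$ and $w$, the cost is continuous in $B$. So $\mathcal B$ is closed.

It is also bounded. Given $B\in\mathcal B$, choose a unit vector $w(0)$ with $\|Bw(0)\|=\|B\|$. Set $x(0)=-F_0^{-1}Bw(0)$ and $w(t)=0$ for $t>0$. Then $x(1)=0$, and $\|x(0)\|\ge\|B\|$ because $\|F_0\|\le1$. Taking square roots in the cost inequality gives $2\eta\|x(0)\|\le\eta\|x(0)\|+1$. Hence $\|B\|\le1/\eta$.

*Step 3: No eigenvalue reaches the unit circle.* We claim that, for small $s$, no $\theta_B$ with $B\in\mathcal B$ has an eigenvalue of modulus one. This is clear if $q=0$. Otherwise, such an eigenvalue $z$ belongs to the block $F_u-B_uK_u$, where $B_u$ denotes the first $q$ rows of $B$. So $|z-1|\le3/2$.

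Suppose the claim fails along a sequence $s\to0$. Pass to limits $B$, $z$ and $x$ of the matrices, the eigenvalues and their unit eigenvectors. Then $C_0\to0$ and $F_0\to F_\infty=F_u\oplus(-I)$. Since $|z|=1$ and $z\ne-1$, the number $z$ is not an eigenvalue of $F_\infty$. With $w=-K_0x$, we have $(zI-F_\infty)x=Bw$.

The cost inequality extends to complex trajectories by taking real and imaginary parts. Fix $r<1$ close to one. Along the sequence, apply the inequality to the solution of (9) with $w(t)=(rz)^tw$ and state proportional to $(rz)^t$. In the limit,
$$\|K_0\xi_r+w\|^2\ge(1-r^2)\|\xi_r\|^2/g,\qquad \xi_r=(rzI-F_\infty)^{-1}Bw.$$
Since $\xi_1=x$, the left side is $O((1-r)^2)$, while $\|\xi_r\|\to1$. This is a contradiction.

Fix $s$ so that the claim holds. The number of unstable eigenvalues is then locally constant on $\mathcal B$, and $P^*\succeq I/g$ there. So $\mathcal B$ meets the open set $\Omega=\{B:\theta_B\in\mathcal P^+\}$ in a compact set. Choose a bounded open $D\supset\mathcal B\cap\Omega$ with $\bar D\subset\Omega$. For $B\in\partial D$, we have $I\not\preceq gP^*$. Therefore
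$$K\text{ stabilizing and }P_K\preceq gP^*\ \Longrightarrow\ K\ne K_0\qquad(B\in\partial D). \tag{10}$$

*Step 4: The degree for the LQR.* A stabilizing gain is optimal exactly when
$$K+B^\top P_K(A+BK)=0. \tag{11}$$
So $K^*(\theta_B)=K_0$ exactly at $\hat B=-F_0^{-\top}K_0^\top$. The state matrix there is $F_u^{-\top}\oplus F_s$, and $P^*=I$. Hence $\hat B\in D$.

This zero of $B\mapsto K^*(\theta_B)-K_0$ is nondegenerate. Indeed, suppose that $\delta K^*=0$ along $\delta B=\Delta$. Then the closed-loop matrix has zero variation, and so does $P^*$ by (1). Equation (11) gives $\Delta^\top F_0=0$, so $\Delta=0$. Thus the map has degree $\pm1$ on $D$.

*Step 5: Deformation to the LQR.* For $B\in\bar D$, run Hewer's iteration [22] on $\theta_B$:
$$\kappa_0=\kappa,\qquad P_n=P_{\kappa_n},\qquad \kappa_{n+1}=-(I+B^\top P_nB)^{-1}B^\top P_nA.$$
Completing the square shows that every $K$ on the segment from $\kappa_n$ to $\kappa_{n+1}$ satisfies
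$$C^\top C+K^\top K+(A+BK)^\top P_n(A+BK)\preceq P_n. \tag{12}$$
If $(A+BK)x=zx$ with $|z|=1$, then (12) forces $Kx=0$, so $Ax=zx$ and $x=0$. By continuity, the whole segment is stabilizing. By (12), it satisfies $P_K\preceq P_n\preceq gP^*$.

The matrices $P_n$ decrease to a solution of the Riccati equation. Its closed loop has spectral radius at most one and, by the same argument, no eigenvalue of modulus one. So the limit is $P^*$. By Dini's theorem, $\kappa_n\to K^*$ uniformly on $\bar D$.

Follow the segments up to a large $n$, and then join $\kappa_n$ linearly to $K^*$. On $\partial D$, the segments avoid $K_0$ by (10), and the last piece avoids it by uniform convergence. Hence $B\mapsto\kappa(\theta_B)-K_0$ has degree $\pm1$ on $D$.

For every $(F,K,C)$ near $(F_0,K_0,C_0)$, the map $B\mapsto\kappa(F-BK,B,C)-K$ is defined on $\bar D$ and has the same degree. It therefore has a zero, so $(F,K,C)$ lies in the image of $\Phi$. Step 1 now gives $h_\pi=0$ on a nonempty open set, and Lemma 1 gives isolation. ∎

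### E. Proof of Lemma 2

Let $\mathcal Z$ be the space of similarity classes of triples $(A,B,K)$ with $(A,B)$ controllable and $A+BK$ nilpotent. We need a continuous section of $\mathcal Z\to\mathcal M$.

A map is a *Serre microfibration* if every homotopy of a closed disk in the base, lifted at time zero, can be lifted on some interval $[0,\varepsilon]$ with $\varepsilon>0$. A Serre microfibration with weakly contractible fibers is a Serre fibration [23, Lemma 2.2]. Such a fibration over a smooth manifold has a section, built cell by cell. We check the two hypotheses.

*The fibers are contractible.* Feedback and changes of state and input coordinates identify each fiber with that of a Brunovský pair $(A_0,B_0)$ [24]. There, $A_0$ shifts each basis vector $e_{j,i}$ to $e_{j,i+1}$, or to zero at the end of its chain. The nonzero columns of $B_0$ are the $e_{j,0}$. Put $D_se_{j,i}=s^ie_{j,i}$. For $0<s\le1$,
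$$A_0+B_0(sKD_s)=sD_s^{-1}(A_0+B_0K)D_s.$$
Since $A_0$ is nilpotent, $K\mapsto sKD_s$ contracts the fiber to $K=0$.

*Short homotopies lift.* Along a smooth path of controllable pairs, put $F=A+BK$ and $\Gamma=\sum_{i=0}^{q-1}F^iBB^\top(F^\top)^i\succ0$. Solve
$$\dot K=-\sum_{i=0}^{q-1}B^\top(F^\top)^i\,\Gamma^{-1}(\dot A+\dot BK)F^i. \tag{13}$$
Cyclicity of the trace gives $\operatorname{tr}(F^kB\dot K)=-\operatorname{tr}(F^k(\dot A+\dot BK))$ for all $k\ge0$. So the traces of all powers of $F$ are constant, and nilpotency is preserved.

A homotopy of a disk in $\mathcal M$ has continuous representatives $(A,B)(v,t)$, since its domain is contractible. Apply (13) along the straight segment from $(A,B)(v,0)$ to $(A,B)(v,t)$, starting from the given gain. By compactness, for all small $t$ and all $v$, the segment is controllable and the solution exists along it. Its endpoint depends continuously on $(v,t)$ and gives the lift. ∎

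### F. Proof of Lemma 3

*Step 1: Passing to a compact set.* Let $\mathcal K\subset\mathcal M$ consist of the classes whose eigenvalues have moduli in $[1/3,1]$. Normalizing the controllability Gramian of $(A/2,B)$ gives each such class a representative with $AA^\top/4+BB^\top=I$. These representatives are bounded. Their limits satisfy the same equation and spectral bounds, so they have Gramian $I$ and are controllable. Hence $\mathcal K$ is compact.

The substitution
$$\tilde A=A(I-2A)^{-1},\qquad \tilde B=(I-2A)^{-1}B$$
maps $\mathcal M_a$ diffeomorphically onto an open subset of $\mathcal M$ contained in $\mathcal K$. If $\rho(\tilde\Lambda)<1/4$, put
$$\Lambda=\tilde\Lambda(I+2\tilde\Lambda)^{-1},\qquad L=\tilde L(I+2\tilde\Lambda)^{-1}.$$
This preserves observability and gives $\rho(\Lambda)<1/2$. Multiplying on the left by $I-2A$ and on the right by $I-2\Lambda$ shows that
$$Y\tilde\Lambda-\tilde AY=\tilde B\tilde L \tag{14}$$
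is equivalent to (5).

Call $[\tilde\Lambda,\tilde L]$ *admissible* for $[\tilde A,\tilde B]\in\mathcal K$ if $\rho(\tilde\Lambda)<1/4$ and the solution of (14) is invertible. This is an open condition. It suffices to construct a smooth admissible map on the interior of $\mathcal K$ with property 2.

*Step 2: A continuous map with a thin image.* With $\tilde K$ from Lemma 2, set $\psi_0([\tilde A,\tilde B])=[\tilde A+\tilde B\tilde K,\tilde K]$. This pair is observable, since an unobservable eigenvector would lie in $N(\tilde A)=\{0\}$. It is admissible, with $Y=I$.

A conjugacy class of $q\times q$ matrices has dimension at most $q^2-q$, and there are finitely many nilpotent ones. So $\psi_0(\mathcal K)$ lies in finitely many submanifolds of $\mathcal N$ of dimension at most
$$(q^2-q)+ql-q^2=q(l-1)=:d.$$

*Step 3: Rounding.* We use the classical device of pushing a map onto a cubical skeleton. Embed $\mathcal N$ in some $\mathbb R^\nu$ with the maximum norm, and let $\sigma$ be a smooth retraction of a neighborhood onto $\mathcal N$. By compactness, there is $\varepsilon>0$ such that $\sigma(v)$ is defined and admissible for $a\in\mathcal K$ whenever $\|v-\psi_0(a)\|\le2\varepsilon$.

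The projection of $\psi_0(\mathcal K)$ onto any $d+1$ coordinates has measure zero. After a generic translation of the embedding, no point of $\psi_0(\mathcal K)$ therefore has $d+1$ coordinates in $\varepsilon\mathbb Z$.

Approximate $\psi_0$ on $\mathcal K$ by a $C^\infty$ map $f=(f_1,\dots,f_\nu)$ defined near $\mathcal K$. Take the approximation close enough to keep this property and to satisfy $\|f-\psi_0\|<\varepsilon$. By Sard's theorem, adding a small generic constant to $f$ also makes each point of $(\varepsilon\mathbb Z)^J$ a regular value of $(f_i)_{i\in J}$, for every index set $J$.

By compactness, there is $0<\beta<\varepsilon/2$ such that, for each $a\in\mathcal K$, the set
$$J(a)=\{i:\operatorname{dist}(f_i(a),\varepsilon\mathbb Z)\le\beta\}$$
has at most $d$ elements, and the differentials $df_i(a)$, $i\in J(a)$, are independent.

Choose a smooth staircase function $\chi:\mathbb R\to\mathbb R$ with $|\chi(t)-t|\le\varepsilon$ that is locally constant where $\operatorname{dist}(t,\varepsilon\mathbb Z)>\beta$. Put
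$$\psi=\sigma\circ(\chi\circ f_1,\dots,\chi\circ f_\nu).$$
This map is smooth and admissible. Near $a$, it depends only on the functions $f_i$ with $i\in J(a)$. It is therefore constant on their local common level set, a submanifold of dimension at least $ql-d=q$. ∎

### G. Proof of Theorem 4

If $q=0$, the data do not depend on $B$, and the claim follows. Let $q\ge1$.

The pair $(A_u,B_u)$ is controllable because $\theta$ is stabilizable. The gain $K$ does not depend on the choice of $\Pi$ or of the representative $(\Lambda,L)$. Both choices can be made smoothly near any plant, so $K$ is $C^\infty$. Replacing $\Pi$ by $\Pi S^{-1}$ shows that the rule is coordinate-free.

The matrix $F$ agrees with $A$ on $N(\Pi)$ and induces $Y\Lambda Y^{-1}$ on the quotient. Hence it is stable.

Fix $\theta$, and put $K_u=LY^{-1}$ and $F_u=A_u+B_uK_u$. By Lemma 3, $\psi$ equals $[F_u,K_u]$ on a $q$-dimensional submanifold through $[A_u,B_u]$. Choose smooth local representatives $(A',B')$ of its points, passing through $(A_u,B_u)$, and solve
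$$Y'F_u-A'Y'=B'K_u.$$
Each $Y'$ is invertible, and $Y'=I$ at $(A_u,B_u)$. Changing coordinates by $Y'^{-1}$ gives the representatives $(F_u-B''K_u,B'')$, where $B''=Y'^{-1}B'$. They lift the submanifold smoothly, and each of them receives the gain $K_u$. So the matrices $B''$ form a $q$-dimensional submanifold $\mathcal S\subset\mathbb R^{q\times l}$ through $B_u$.

Now take any small $\Delta$ with $B_u+\Pi\Delta\in\mathcal S$. Since $K$ vanishes on $N(\Pi)$, the plant $(A-\Delta K,B+\Delta,C)$ has the same stable subspace as $\theta$. Its unstable quotient is $(F_u-B''K_u,B'')$ with $B''=B_u+\Pi\Delta$. It therefore receives the gain $K$, has the closed loop $F$, and produces the same data.

Since $\Delta\mapsto\Pi\Delta$ is onto, these $\Delta$ form a submanifold of dimension $(p-q)l+q=pl-q(l-1)$. ∎
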